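\documentclass[10pt, conference, letterpaper]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Tight Bounds on the Gain and Loss from Congestion Information\\ in Networked Computing Facilities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Selfish users of the edge-cloud continuum are usually assumed to know the distance and capacity of each server, but not its current congestion. We determine how much their latency can change when congestion is disclosed. We consider Poisson arrivals and exponential first-come-first-served servers at fixed distances, and allow any signal about present and past queue lengths, complete or partial, fresh or stale. If the equilibrium without signals has latency $\alpha$ and uses $k$ servers, then every steady-state equilibrium with signals and finite mean queues has average latency between $c_k\alpha$ and $\frac{2\sqrt k}{\sqrt k+1}\alpha$. Here $c_k$ is an explicit constant with $1/c_k=k/(1-\ln 2)+\mathcal O(1)$. We construct systems and signals showing that both constants are the best possible for every $k$. Information cannot increase the average latency when the servers in use are equidistant, but it can with two servers at different distances. Moreover, there are two-server systems whose price of anarchy is arbitrarily large under every signal.
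\end{abstract}

\section{Introduction}

A provider that runs a service on several edge and cloud sites can either assign tasks itself or let users choose. Mancuso \emph{et al.}~\cite{MCBSA} compare these options in a model where each server is a queue behind its own fixed network delay. They compute the optimal routing probabilities, the Nash equilibrium point (NEP), and the ratio of the two latencies, i.e., the price of anarchy (PoA). They also show that differences in distance change these quantities substantially.

Users in that model never see the state of a queue. The obvious way to improve the distributed solution, without prices or enforcement, is to tell them about it. The provider could publish queue lengths, a busy flag, an old measurement, or a recommendation computed from the whole history. Each option yields a different queueing process, and few of these can be solved. We therefore ask what holds for all of them: how far below the NEP can information bring the latency, and can it push the latency above the NEP?

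We answer both questions exactly for Poisson arrivals and exponential first-come-first-served (FCFS) servers. Let $\alpha$ be the latency at the NEP and $k$ the number of servers it uses. Let $T$ be the average latency at a steady-state equilibrium with finite mean queues, under any signal that does not anticipate future arrivals or completions. We prove that
\begin{align}
c_k\;\le\;\frac{T}{\alpha}\;\le\;\frac{2\sqrt k}{\sqrt k+1}, \label{eq:main}
\end{align}
where $c_k$, defined in Section~\ref{GENERAL}, satisfies $1/c_k\le 1+k/(1-\ln 2)$. The bounds do not depend on the load, the capacities, the distances, or the number of idle servers. With $k=2$, for instance, information can divide the latency by at most about $7.35$ and multiply it by at most $4-2\sqrt2\approx1.17$.

Our contributions are the following. First, we prove~\eqref{eq:main}, and show that neither constant can be improved for any $k$. For $k\ge2$ the extremal signals are artificial: they may use current queue lengths, and they create rare episodes of heavy congestion. Second, we show that a loss from information requires the feature introduced in~\cite{MCBSA}, namely unequal distances. Third, we show that information cannot keep the PoA bounded, even with two servers. Finally, we extend the upper bound to service times with coefficient of variation at most 1, for which $T<2\alpha$.

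Section~\ref{RELATED} reviews earlier work. Section~\ref{GENERAL} gives the model and the two bounds, and Section~\ref{SPECIAL} treats special cases. Section~\ref{RESULTS} builds the extremal systems, and Section~\ref{CONCS} concludes.

\section{Related Work}\label{RELATED}

Selfish and optimal splitting of a Poisson stream among unobservable queues goes back to Bell and Stidham~\cite{BS}. For $n$ exponential servers without network delays, the worst PoA is $n$~\cite{HR,WS}. With constant latencies allowed, it is unbounded~\cite{R03}. These works and~\cite{MCBSA} concern routing that ignores the state of the queues. Our bounds relate their equilibrium to every state-dependent one.

The closest work concerns one queue with an outside option. Naor~\cite{Naor} solved the observable case and Edelson and Hildebrand~\cite{EH} the unobservable one. Lingenbrink and Iyer~\cite{LI} and Anunrojwong \emph{et al.}~\cite{AIM} optimize over all signals, for revenue and welfare, respectively. The latter find that, with homogeneous users, a designed signal gains little over full disclosure. Our case $k=1$ is essentially this setting, and its extremal policy is Naor's threshold rule. The new part of~\eqref{eq:main} is $k\ge2$, where the state is multidimensional. We take from these papers, and from Bergemann and Morris~\cite{BM}, the description of equilibria by linear obedience constraints. Bounding equilibria through unconditional deviations only is an idea familiar from robust PoA bounds~\cite{R15}.

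For parallel facilities, Chen \emph{et al.}~\cite{CHZ} compare probabilistic and fully informed equilibria at two batch-service queues. Griesbach \emph{et al.}~\cite{GKWZ} design signals for fluid queues with uncertain travel times. Acemoglu \emph{et al.}~\cite{AMMO} show that learning of additional routes can hurt users in some network topologies. Koessler \emph{et al.}~\cite{KST} prove that correlation alone does not change the equilibrium cost of a static nonatomic game with a convex potential. In our model, the uncertain state is produced by the users' own choices, and signals can move the cost in either direction. We know of no earlier tight bounds over all signals for parallel stochastic queues.

\section{General analysis}\label{GENERAL}

Tasks arrive as a Poisson process of rate $\Lambda$. Server $j\in\{1,\dots,n\}$ is FCFS, has exponential service times of rate $\mu_j$, and lies at two-way delay $d_j\ge0$. We assume $0<\Lambda<\sum_j\mu_j$. Each task is sent to one server and stays there until it is served.

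A Poisson load $x$ gives server $j$ the latency $d_j+1/(\mu_j-x)$. At the NEP, all servers in use have the same latency $\alpha$~\cite{MCBSA}. They form the \emph{active set} $A=\{j: d_j+1/\mu_j<\alpha\}$, of size $k$. Their total capacity $M=\sum_{j\in A}\mu_j$ exceeds the load by
\begin{align}
S=M-\Lambda=\sum_{j\in A}\frac1{\alpha-d_j}. \label{eq:S}
\end{align}

\subsection{Informed equilibria}

Fixed delays preserve the order of tasks. We can thus shift the clock of each server by its forward delay, so that tasks enter the queue when they are sent. Let $q_j$ be the number of tasks at server $j$ on this clock. Whatever a user can physically observe belongs to the past of the shifted queues. Given that past, a task sent to $j$ has expected latency
\begin{align*}
L_j=d_j+(q_j+1)/\mu_j .
\end{align*}

An arriving user receives a \emph{signal}, which is any function of past arrivals, choices and completions, and of independent randomness. Her choice $J$ is a function of the signal. An \emph{informed equilibrium} is a stationary regime with $\E q_j<\infty$ for all $j$, in which $J$ minimizes $\E[L_j\mid\text{signal}]$. Since arrivals are Poisson, they see the stationary law, to which all expectations refer. The average latency is $T=\E L_J$. The NEP is the informed equilibrium of a signal that is pure noise.

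Define
\begin{align*}
H_{ij}=\Lambda\,\E\big[L_j\one\{J=i\}\big],\qquad\text{so that}\quad \Lambda T=\sum_iH_{ii}.
\end{align*}
Every informed equilibrium satisfies the obedience constraints
\begin{align}
H_{ij}\ge H_{ii},\qquad\forall i,j. \label{eq:obey}
\end{align}
Conversely, a routing policy that satisfies~\eqref{eq:obey} is an informed equilibrium for the signal that announces $J$. Summing~\eqref{eq:obey} over $i$ gives
\begin{align}
\E L_j\ge T,\qquad\forall j. \label{eq:coarse}
\end{align}
This is the only equilibrium property needed for our two bounds.

Let $\lambda_i=\Lambda\Prob(J=i)$ be the throughput of server $i$, and $s_i=\mu_i-\lambda_i=\mu_i\Prob(q_i=0)$ its unused capacity. Let $\lambda_o=\sum_{i\notin A}\lambda_i$. Then
\begin{align}
\sum_{i\in A}s_i=S+\lambda_o. \label{eq:idle}
\end{align}

\begin{lemma}\label{lem:little}
Under any stationary policy with finite mean queues,
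\begin{align*}
H_{ii}=\E q_i+\lambda_id_i=\mu_i\E L_i-1-s_id_i .
\end{align*}
\end{lemma}
\begin{proof}
The first equality is Little's law. The second follows from $\mu_i\E L_i=\mu_id_i+\E q_i+1$.
\end{proof}

\subsection{The largest loss}

\begin{theorem}\label{th:upper}
Let $D=\max_{j\in A}d_j$. Every informed equilibrium satisfies
\begin{align*}
T\le D+\frac kS\le\frac{2\sqrt k}{\sqrt k+1}\,\alpha .
\end{align*}
\end{theorem}
\begin{proof}
For $i\in A$, Lemma~\ref{lem:little} and~\eqref{eq:coarse} give $H_{ii}\ge\mu_iT-1-s_id_i$. For $i\notin A$ we have $L_i\ge\alpha$, hence $H_{ii}\ge\lambda_i\alpha$. Summing over $i$,
\begin{align}
ST+\lambda_o\alpha\le k+\sum_{i\in A}s_id_i. \label{eq:sum}
\end{align}
By~\eqref{eq:idle}, the last sum is at most $D(S+\lambda_o)$. Since $D<\alpha$, the first inequality follows.

The second is an equality if $k=1$. For $k\ge2$, scale time so that $\alpha=1$, and put $w=1+(k-1)(1-D)$. By~\eqref{eq:S}, $S\ge k-1+1/(1-D)=w/(1-D)$. Hence
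\begin{align*}
D+\frac kS\le1+\frac{k+1-w-k/w}{k-1}\le1+\frac{(\sqrt k-1)^2}{k-1},
\end{align*}
and the right-hand side equals $2\sqrt k/(\sqrt k+1)$.
\end{proof}

\subsection{The largest gain}

For $u>0$, define
\begin{align*}
F(u)&=1-u\ln(1+1/u)=\int_0^1\frac{t\,dt}{t+u}\\
&=\int_0^\infty\big((1+u)e^{-t}-u\big)_+\,dt .
\end{align*}
The first integral shows that $F$ decreases, that $uF(u)$ increases, and that $|F'(u)|\le1/(4u)$. Set $c_1=(e-2)/(e-1)$. For $k\ge2$, let $c_k$ be the root in $(0,1)$ of
\begin{align}
c\,\frac{k-c}{1-c}=F\Big(\frac k{k-c}\Big). \label{eq:ck}
\end{align}
The root is unique, because the left side increases from $0$ to $\infty$ and the right side is positive and decreasing.

To estimate it, put $f=F(1)=1-\ln2$ and $u^*=k/(k-c_k)>1$. Then $F(u^*)\le f\le u^*F(u^*)$. So~\eqref{eq:ck} gives $c_k\le f/k$ and $(k-c_k)/f\le1/c_k-1\le k/f$. Thus, for $k\ge2$,
\begin{align*}
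1+\frac k{1-\ln2}-\frac1k\;\le\;\frac1{c_k}\;\le\;1+\frac k{1-\ln2}.
\end{align*}
The upper estimate also holds for $k=1$.

\begin{theorem}\label{th:lower}
Every informed equilibrium satisfies $T\ge c_k\alpha$.
\end{theorem}

The proof has two parts. Selfish users can be diverted to distant servers only at a bounded rate. At that rate of diversion, the total backlog must have a heavy enough tail.

\begin{proof}
Assume $T<\alpha$. Subtracting $\min_{j\in A}d_j$ from all delays preserves~\eqref{eq:obey} and does not increase $T/\alpha$. (Inactive servers may get negative delays, but for them we only use $L_j\ge\alpha$.) After scaling time, we may thus assume $\min_{j\in A}d_j=0$, $\alpha=1$ and $0<T<1$. Define
\begin{gather*}
R=\lambda_o+\sum_{i\in A}\lambda_i\frac{(d_i-T)_+}{1-T},\qquad \sigma=\frac{k-T}{1-T}\ge1,\\
u=R/\sigma,\qquad y=\Lambda/\sigma,\qquad \rho=y/(1+y).
\end{gather*}

\emph{Step 1: the rate of diversion.} The terms $H_{ii}-\lambda_iT$ sum to zero. If $i\notin A$, the term is at least $\lambda_i(1-T)$. If $i\in A$ and $d_i>T$, it is at least $\lambda_i(d_i-T)$. If $i\in A$ and $d_i\le T$, Lemma~\ref{lem:little} and~\eqref{eq:coarse} show that it is at least $s_i(T-d_i)-1\ge-1$. Hence $(1-T)R\le k$, that is,
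\begin{align}
u\le k/(k-T). \label{eq:budget}
\end{align}

\emph{Step 2: the backlog.} Let $N=\sum_{i\in A}q_i$ and $P_m=\Prob(N\ge m)$. Equate the rates of upward and downward jumps of $N$ between levels that are at least $m$. This gives
\begin{align*}
\Lambda P_m-\lambda_o\le\sum_{i\in A}\mu_i\,\Prob(N\ge m+1,\ q_i>0).
\end{align*}
For $i\in A$, put $\delta_i=\big(\frac1{1-d_i}-\frac1{1-T}\big)_+$. Since $\mu_i>1/(1-d_i)$, we have $\delta_i<\mu_i$ and $\delta_i/\mu_i\le(d_i-T)_+/(1-T)$. The $i$-th term of the sum is at most $(\mu_i-\delta_i)P_{m+1}+\delta_i\lambda_i/\mu_i$. One active server has zero delay, so~\eqref{eq:S} gives
\begin{align*}
\sum_{i\in A}(\mu_i-\delta_i)=\Lambda+\sum_{i\in A}\frac1{1-\min\{d_i,T\}}\le\Lambda+\sigma .
\end{align*}
Therefore $\Lambda P_m\le(\Lambda+\sigma)P_{m+1}+R$, which reads $P_{m+1}+u\ge\rho\,(P_m+u)$. As $P_0=1$, we obtain
\begin{align*}
P_m\ge g(m),\qquad g(t):=\big((1+u)\rho^t-u\big)_+ .
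\end{align*}
By Lemma~\ref{lem:little}, $\Lambda T\ge\E N+\sum_{i\in A}\lambda_id_i+\lambda_o$. Since $(d_i-T)_+/(1-T)\le d_i$ for $i\in A$, it follows that
\begin{align}
\Lambda T\ge R+\sum_{m\ge1}g(m). \label{eq:cost}
\end{align}

\emph{Step 3: the case $k\ge2$.} By the trapezoid rule, a convex function $\varphi\ge0$ with $\varphi(0)=1$ satisfies $\sum_{m\ge1}\varphi(m)\ge\int_0^\infty\varphi-1/2$.

If $R\ge1/2$, apply this to $g$. Since $\rho\ge e^{-1/y}$, \eqref{eq:cost} gives $\Lambda T\ge yF(u)$, i.e., $\sigma T\ge F(u)$.

If $R<1/2$, then $u\le R<1/2$. Bernoulli's inequality gives $g(m)\ge(1-m/w)_+$ with $w=(1+y)/(1+u)$. Applying the trapezoid rule to this minorant,
\begin{align*}
\Lambda T\ge u+\frac{y-u}{2(1+u)}\ge\frac y3,
\end{align*}
so $\sigma T\ge1/3>F(1)$.

In both cases, \eqref{eq:budget} and the monotonicity of $F$ give $\sigma T\ge F(k/(k-T))$. By~\eqref{eq:ck}, $T\ge c_k$.

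\emph{Step 4: the case $k=1$.} Now $S=\sigma=1$, $y=\Lambda$ and $u=R=\lambda_o$, and~\eqref{eq:sum} improves~\eqref{eq:budget} to $u\le1-T$. Let $r=\lfloor y\rfloor+1=y+1-\theta$, with $\theta\in[0,1)$. Keeping the first $r$ terms of~\eqref{eq:cost},
\begin{align*}
yT\ge y(1-\rho^r)-uB,\qquad B:=r-1-y(1-\rho^r).
\end{align*}
If $B\le0$, then $T\ge1-\rho^r>1/2>c_1$, because $\rho^{-r}\ge1+r/y>2$. If $B>0$, then $u\le1-T$ gives $(1-T)(y-B)\le y\rho^r$. Now $\rho^{y+1}\le1/e$ and $\rho^{-\theta}\le1+\theta/y$, so $ey\rho^r\le y+\theta$. Hence $y-B=y+\theta-y\rho^r\ge(e-1)y\rho^r$, and $1-T\le1/(e-1)$.
\end{proof}

\begin{theorem}\label{th:sharp}
For every $k\ge1$, over all systems with $k$ active servers and all informed equilibria,
\begin{align*}
\inf\frac T\alpha=c_k,\qquad\sup\frac T\alpha=\frac{2\sqrt k}{\sqrt k+1}.
\end{align*}
The supremum is approached with $n=k$ servers and the infimum with $n=k+1$.
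\end{theorem}

The constructions that prove Theorem~\ref{th:sharp} are in Section~\ref{RESULTS}.

\section{Special cases}\label{SPECIAL}

With \textbf{equidistant servers}, \eqref{eq:S} reads $\alpha=D+k/S$. This gives one half of the following dichotomy.

\begin{corollary}
If all active servers have the same delay, then $T\le\alpha$ at every informed equilibrium. For any two distinct delays, there is a two-server system with those delays and an informed equilibrium with $T>\alpha$.
\end{corollary}
\begin{proof}
The first claim is Theorem~\ref{th:upper}. For the second, take a system with $n=k=2$ and $T>\alpha$ from Theorem~\ref{th:sharp}. Its delays differ, by the first claim. Scaling time and adding a constant to both delays preserve $T>\alpha$.
\end{proof}

For the \textbf{price of anarchy}, let $U^\star$ be the optimal latency under probabilistic routing, as computed in~\cite{MCBSA}. By~\eqref{eq:main}, $T/U^\star$ lies between $c_k$ and $2$ times the uninformed PoA $\alpha/U^\star$. In particular, the known bad example for unobservable queues~\cite{R03} survives every signal.

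\begin{corollary}
For every $m>1$, there are two-server systems, with arbitrarily small utilization $\Lambda/(\mu_1+\mu_2)$, in which every informed equilibrium has $T/U^\star>\sqrt m/5$.
\end{corollary}
\begin{proof}
Take $d_1=0$, $\mu_1=m$, $d_2=1$ and $\Lambda=m-1$, and let $\mu_2\to\infty$. Then $\alpha=1$ and $k=1$, so $T\ge c_1>2/5$. Sending load $m-\sqrt m$ to server 1 shows that $U^\star\le2/(\sqrt m+1)+o(1)$.
\end{proof}

With \textbf{general service times}, let those of server $j$ be i.i.d., with mean $1/\mu_j$ and coefficient of variation $C_j$. Let $V_j$ be the workload, assumed to have a finite mean, and redefine $L_j=d_j+1/\mu_j+V_j$. Signals may reveal workloads, but not the service time of a task that has yet to be routed. The NEP is now that of the M/G/1 model in~\cite{MCBSA}.

\begin{theorem}
If $C_j\le1$ for all $j$, every informed equilibrium has $T<2\alpha$. If in addition the $C_j$ are equal, then $T\le\frac{2\sqrt k}{\sqrt k+1}\alpha$.
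\end{theorem}
\begin{proof}
Put $v_j=(1+C_j^2)/2$ and $\tilde d_j=d_j+(1-v_j)/\mu_j\ge0$. The Pollaczek--Khinchine latency at load $x$ is $\tilde d_j+v_j/(\mu_j-x)$. So $S=\sum_{j\in A}v_j/(\alpha-\tilde d_j)$, and $\tilde d_j<\alpha$ on $A$.

Brumelle's formula~\cite{Bru} states that $\E V_i=\lambda_i(w_i/\mu_i+v_i/\mu_i^2)$, where $w_i$ is the mean wait before service of the tasks sent to $i$. With $H_{ii}=\lambda_i(d_i+1/\mu_i+w_i)$, it becomes $H_{ii}=\mu_i\E L_i-v_i-s_i\tilde d_i$. Using this in place of Lemma~\ref{lem:little}, the proof of Theorem~\ref{th:upper} yields
\begin{align*}
T\le\max_{j\in A}\tilde d_j+\frac1S\sum_{j\in A}v_j .
\end{align*}
The first term is below $\alpha$ and the second is at most $\alpha$. If the $v_j$ are equal, they cancel from the second term, and the last step of that proof applies unchanged.
\end{proof}

\section{Worst-case evaluation}\label{RESULTS}

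We return to exponential servers and prove Theorem~\ref{th:sharp}. We first give a method that turns a simple routing policy into an equilibrium, and then apply it.

\subsection{Apparatus}

Call a policy \emph{Markov} if the law of $J$ depends only on the current vector $q$. The next lemma uses rare episodes in which one server is almost saturated. They raise the expected latency of that server by any prescribed amount.

\begin{lemma}\label{lem:rare}
Take a stationary Markov policy with finite mean queues and matrix $H$. For each $j\in A$, take $z_j>0$ and a nonnegative load vector $x^{(j)}$ of total $\Lambda$, with $x^{(j)}_j=\mu_j$ and $x^{(j)}_i<\mu_i$ for $i\ne j$. Put
\begin{align*}
\hat H_{ij}=H_{ij}+z_jx^{(j)}_i\ \ (j\in A),\qquad\hat H_{ij}=H_{ij}\ \ (j\notin A).
\end{align*}
If $\hat H_{ij}>\hat H_{ii}$ for all $i\ne j$, then there are informed equilibria with $T$ arbitrarily close to $\sum_i\hat H_{ii}/\Lambda$.
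\end{lemma}
\begin{proof}
For small $\epsilon>0$, modify $x^{(j)}$ by moving load $\epsilon/z_j$ from $j$ to another server, and route with the resulting fixed probabilities. The queues are then stable M/M/1 queues, independent of $J$. We have $\E L_j=d_j+z_j/\epsilon$, while the other mean latencies stay bounded as $\epsilon\to0$. So $\epsilon$ times the matrix of this policy tends to the matrix whose column $j$ is $z_jx^{(j)}$ and whose other columns vanish.

Mix the stationary laws of $(q,J)$ under these $k$ policies, each with weight $\epsilon$, and that of the given policy, with weight $1-k\epsilon$. The balance equations are linear in the law of $(q,J)$. Hence, as usual in constrained Markov decision processes~\cite{Alt}, the mixture is the stationary law of the Markov policy given by its conditional law of $J$ given $q$. Its matrix tends to $\hat H$, so it satisfies~\eqref{eq:obey} for small $\epsilon$.
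\end{proof}

For $k\ge2$ we use the following systems, in which $\Lambda\to\infty$ and $d_1,d\in[0,1)$ and $\nu$ are fixed. Put
\begin{align*}
S=\frac1{1-d_1}+\frac{k-1}{1-d},\qquad X=(k-1)\nu-S,
\end{align*}
and assume $X>0$. There are three kinds of servers:
\begin{itemize}
\item the \emph{hub}, server 1, has delay $d_1$ and rate $\mu_1=\Lambda-X$;
\item the \emph{satellites}, servers $2,\dots,k$, have delay $d$ and rate $\nu$;
\item an optional \emph{cloud}, indexed by $o$, has delay 1 and rate $\Lambda^2$.
\end{itemize}
For large $\Lambda$, the NEP has $\alpha=1$ and $A=\{1,\dots,k\}$, and $S$ agrees with~\eqref{eq:S}.

The \emph{base policy} has thresholds $K_0\ge0$ and $K\ge K_0+2$, which may depend on $\Lambda$. If there is no cloud, $K=\infty$. Let $N=\sum_{i\in A}q_i$. If $N\ge K$, the task goes to the cloud. If $K_0\le N<K$ and some satellite is empty, it goes to a uniformly chosen empty satellite. Otherwise it goes to the hub.

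A satellite thus holds at most one task. Its throughput is at most $\nu$, so
\begin{align}
\Prob(K_0\le N<K,\text{ some satellite is empty})\le\frac{(k-1)\nu}\Lambda. \label{eq:refill}
\end{align}

\begin{lemma}\label{lem:realize}
Suppose that the base policy has a steady state for large $\Lambda$. Suppose that a constant $\tau$ satisfies the following conditions in that steady state, with limits taken as $\Lambda\to\infty$:
\begin{enumerate}
\item[(i)] $\tau>d+2/\nu$ and $\zeta:=\tau-\limsup\E L_1>0$;
\item[(ii)] $\limsup\big(S\tau+\lambda_o-\sum_{i\in A}s_id_i\big)<k$;
\item[(iii)] if there is a cloud, then $L_1<1$ almost surely for large $\Lambda$, $\limsup\lambda_o<\zeta X$, and $\limsup(S+\lambda_o)<\nu(1-\tau)$.
\end{enumerate}
Then these systems have informed equilibria with $T\to\tau$.
\end{lemma}
\begin{proof}
Fix $\beta>0$ so small that (ii) still holds with $(k-1)\nu\beta$ added on the left, and the last part of (iii) still holds with $\tau+\beta$ in place of $\tau$. We apply Lemma~\ref{lem:rare} for large $\Lambda$, with
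\begin{align*}
z_1=\tau-\E L_1,\qquad z_j=\tau+\beta-\E L_j\ge\beta\quad(2\le j\le k).
\end{align*}
The vector $x^{(1)}$ gives $\mu_1$ to the hub, some $x_o\in[0,X]$ to the cloud, and $(X-x_o)/(k-1)<\nu$ to each satellite. For a satellite $j$, the vector $x^{(j)}$ gives $\nu$ to $j$, $\nu-\iota$ to each other satellite, and $\sqrt\Lambda$ to the cloud, where $\iota\in(0,1)$. The hub gets the rest, which is at most $\mu_1-S+(k-2)\iota<\mu_1$. If there is no cloud, its loads and $H_{oo}$ are taken to be zero. We choose $x_o$ and $\iota$ below.

By (iii) and~\eqref{eq:idle}, $\lambda_o$ and the $s_i$, $i\in A$, are bounded. The cloud queue is dominated by an M/M/1 queue that receives all tasks, so $H_{oo}=\lambda_o+\mathcal O(1/\Lambda)$. By Lemma~\ref{lem:little},
\begin{align*}
\hat H_{11}=\mu_1\tau-1-s_1d_1,\qquad\hat H_{jj}=\nu(\tau+\beta)-1-s_jd
\end{align*}
for each satellite $j$. Hence $\Delta:=\Lambda\tau-\sum_i\hat H_{ii}$ equals
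\begin{align*}
k+\sum_{i\in A}s_id_i-S\tau-(k-1)\nu\beta-H_{oo}.
\end{align*}
This is bounded, and positive for large $\Lambda$. In particular, $\sum_i\hat H_{ii}/\Lambda\to\tau$. It remains to check all deviations.

\emph{To a satellite $j$.} Since $L_j$ is bounded and $\Prob(J\ne1)\to0$, we have $\hat H_{1j}/\Lambda\to\tau+\beta$, whereas $\hat H_{11}/\Lambda\to\tau$. For another satellite $i$, symmetry gives $z_i=z_j$, so
\begin{align*}
\hat H_{ij}-\hat H_{ii}=\frac\Lambda\nu\,\Prob(J=i,\ q_j=1)-z_j\iota .
\end{align*}
The probability is positive because $K\ge K_0+2$. So the difference is positive for small $\iota$, depending on $\Lambda$. For the cloud, $\hat H_{oj}\ge\beta\sqrt\Lambda>H_{oo}$.

\emph{To the cloud.} We have $\hat H_{io}\ge\lambda_i$. For the hub, $\lambda_1/\Lambda\to1$, and $\tau<1$ by (iii). For a satellite, $\lambda_i\ge\nu-S-\lambda_o>\nu(\tau+\beta)>\hat H_{ii}$.

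\emph{To the hub.} Column 1 of $\hat H$ sums to $\Lambda(\E L_1+z_1)=\Lambda\tau$. Therefore, for every $x_o$,
\begin{align*}
\sum_{i\ne1}(\hat H_{i1}-\hat H_{ii})=\Delta>0 .
\end{align*}
If there is a cloud, its term is $H_{o1}+z_1x_o-H_{oo}$. By (iii), this is nonpositive at $x_o=0$ and positive at $x_o=X$. Choose $x_o$ so that it lies in $(0,\Delta)$. The satellites' terms are equal by symmetry, so they are positive too.
\end{proof}

\subsection{Results}

\textbf{Scenario 0---One active server.}
For $k=1$, the supremum equals 1 and is attained by the NEP. For the infimum, take an integer $\Lambda$, $d_1=0$, $\mu_1=\Lambda+1$ and $d_2=1$, so that $\alpha=1$. Send a task to server 1 if and only if $q_1\le\Lambda$.

Users sent to server 1 have $L_1\le1<L_2$. The others have $L_1=1+1/\mu_1$, while $\E[L_2\mid J=2]=1+\E q_2/\lambda_2$ tends to 1 as $\mu_2\to\infty$. So~\eqref{eq:obey} holds if $\mu_2$ is large enough, given $\Lambda$.

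The law of $q_1$ is geometric with ratio $\Lambda/(\Lambda+1)$, truncated at $\Lambda+1$. As $\Lambda\to\infty$, $\lambda_2$ stays bounded, and $q_1/\Lambda$ tends in law to the density proportional to $e^{-t}$ on $[0,1]$. By Lemma~\ref{lem:little}, $T$ tends to the mean of this density, which is $c_1$.

\textbf{Scenario 1---A distant hub: the largest loss.}
Let $k\ge2$. Use no cloud, and take $K_0=0$, $d=0$, $d_1=\sqrt k/(\sqrt k+1)$ and $\nu=4$. Then $S=k+\sqrt k$ and $X>0$.

The satellites form an Erlang loss system, and the hub receives its overflow. By~\eqref{eq:refill}, the unused capacity of the satellites tends to 0. So $s_1\to S$, and the hub is stable for large $\Lambda$.

Every overflow occurs with all satellites busy, so the overflow stream is a renewal process. Let $Y$ be the time between overflows. Then $\Lambda Y$ is the absorption time of a finite Markov chain, started with all satellites busy, in which arrivals have rate 1 and each service has rate $\nu/\Lambda\to0$. The moments of $\Lambda Y$ thus tend to those of a unit exponential. Kingman's bound for the GI/G/1 queue~\cite{King} states that the mean wait at the hub is at most
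\begin{align*}
\frac{\lambda_1\,(\operatorname{Var}Y+\mu_1^{-2})}{2\,(1-\lambda_1/\mu_1)},
\end{align*}
which tends to $1/S$. By Little's law, $\limsup\E L_1\le d_1+1/S$.

Take any $\tau$ with $d_1+1/S<\tau<d_1+k/S$. Condition (i) holds, since $\tau>d_1>1/2$. Condition (ii) reads $S(\tau-d_1)<k$, and holds too. By Lemma~\ref{lem:realize}, $T/\alpha$ comes arbitrarily close to
\begin{align*}
d_1+\frac kS=\frac{2\sqrt k}{\sqrt k+1}.
\end{align*}

\textbf{Scenario 2---A nearby hub and a cloud: the largest gain.}
Let $k\ge2$. Include the cloud, and take $d_1=0$ and $d=c_k<1/6$. Then $S=(k-d)/(1-d)\ge2$, and~\eqref{eq:ck} reads $F(u^*)=Sd$, with $u^*=k/(k-d)$. For $0<\delta<u^*-1$, put
\begin{gather*}
u=u^*-\delta,\qquad \tau=d+\frac\delta{2S},\qquad a=\frac\delta{8S},\\
h=\frac{\ln(1+1/u)}S,\qquad K_0=\lceil a\Lambda\rceil,\qquad K=K_0+\lceil h\Lambda\rceil .
\end{gather*}
Note that $\tau<1$ and $a+h<1$. The latter gives $L_1<1$ for large $\Lambda$. We estimate the steady state of the base policy for fixed $\nu$, and choose $\nu$ afterwards.

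Let $\pi_m=\Prob(N=m)$ and $w_m=\sum_{i\in A}\mu_i\Prob(N=m,\ q_i=0)$. For $m<K$, the balance between levels $m$ and $m+1$ is
\begin{align}
\Lambda\pi_m=M\pi_{m+1}-w_{m+1}. \label{eq:level}
\end{align}
For large $\Lambda$ we have $K_0\ge k$, so the hub is busy whenever $N\ge K_0$. Hence $\mu_1\pi_{m+1}\le\Lambda\pi_m$ for $K_0\le m<K$. Since $(\mu_1/\Lambda)^{K-K_0}\to e^{-Xh}>0$, each of these $\pi_m$ is at least a constant times $\pi_K$. So $\pi_K=\mathcal O(1/\Lambda)$. Together with~\eqref{eq:refill}, this gives
\begin{align*}
W:=\sum_{m=K_0+1}^Kw_m=\mathcal O(1/\Lambda).
\end{align*}
Put $\rho=\Lambda/M=\Lambda/(\Lambda+S)$. Iterating~\eqref{eq:level}, for $0\le j\le K-K_0$,
\begin{align*}
\rho^j\pi_{K_0}\le\pi_{K_0+j}\le\rho^j\pi_{K_0}+W/M .
\end{align*}
Summing the left inequality bounds $\pi_{K_0}$, and the right one then yields
\begin{align*}
\pi_{K_0+j}\le\frac{\rho^j}{\sum_{l=0}^{K-K_0}\rho^l}+\mathcal O(\Lambda^{-2}).
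\end{align*}
On the scale $t=j/\Lambda$, this geometric law tends to the density proportional to $e^{-St}$ on $[0,h]$. That density has value $Su$ at $h$ and mean $F(u)/S$. Since $\lambda_o=\Lambda\pi_K$ and $q_1\le N$,
\begin{align*}
\limsup\lambda_o\le Su,\qquad\limsup\E L_1\le a+F(u)/S .
\end{align*}
As $u>1$, we have $F(u)\le F(u^*)+\delta/4=Sd+\delta/4$. Therefore $\zeta\ge\delta/(8S)$. The bounds on $\lambda_o$ and $\zeta$ do not depend on $\nu$.

Next, if $q_1\le K_0-k$ then $N<K_0$, and every task goes to the hub. So $\mu_1\Prob(q_1=m+1)=\Lambda\Prob(q_1=m)$ for $m\le K_0-k$, and
\begin{align*}
s_1\le\frac{\mu_1}{\sum_{m=0}^{K_0-k}(\Lambda/\mu_1)^m}\longrightarrow\frac X{e^{Xa}-1}.
\end{align*}

Now fix $\nu$, and hence $X$, so large that this limit is below $\delta/2$ and that (i) and (iii) hold. By~\eqref{eq:idle}, the expression in (ii) equals $S(\tau-d)+(1-d)\lambda_o+ds_1$. Its upper limit is at most
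\begin{align*}
\frac\delta2+(k-d)u+\frac\delta2=k-\delta\,(k-d-1)<k .
\end{align*}
Lemma~\ref{lem:realize} gives informed equilibria with $T/\alpha\to c_k+\delta/(2S)$. Letting $\delta\to0$ completes the proof of Theorem~\ref{th:sharp}.\hfill$\square$

\section{Conclusions}\label{CONCS}

For exponential FCFS servers, the uninformed equilibrium of~\cite{MCBSA} predicts the steady-state latency of selfish users under every non-anticipating signal, within the exact factors in~\eqref{eq:main}. The possible gain grows linearly with the number of active servers. The possible loss stays below a factor of 2, and requires servers at different distances. Since the gain is bounded for fixed $k$ while the PoA is not, disclosure alone cannot in general replace central control.

Two questions remain open. We have not determined the range of $T/\alpha$ for specific natural signals, such as full disclosure, which may be narrower than~\eqref{eq:main}. We have also not extended the lower bound beyond exponential service times, nor the constant upper bounds to coefficients of variation above 1.

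\end{document}
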